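\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathbb{K}}

\title{A Counting Proof of Asymptotic Optimality\\ for the Knowledge Gradient with Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of He and Powell that the knowledge gradient with a resampled list of candidate parameters learns both the true parameter and the best alternative. We give a short proof by counting the maximum likelihood parameters in the list. The count shows that all knowledge gradients are exactly zero infinitely often, so no continuity argument, limiting score or rate of convergence is needed. The original statement does not say how ties are broken, and it is false for some choices. We prove it for both policies and both versions of the resampling loop when ties are broken at random. We also prove it for arbitrary tie-breaking in the only one of these four variants where that is true.
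\end{abstract}

\section{Introduction}

An experimenter faces finitely many alternatives, whose values depend on an unknown parameter through a known function. She measures one alternative at a time, with noise, and wants to identify both the parameter and the best alternative. A policy is asymptotically optimal if it achieves both goals almost surely as the number of measurements grows.

The knowledge gradient policy \cite{FPD} takes the measurement with the largest expected one-step gain. Chen et al.\ \cite{Chen} adapt it to nonlinear models by restricting the belief to a short list of candidate parameters. This is the Knowledge Gradient with Discrete Priors (KGDP). He and Powell \cite{HP} refresh the list by resampling from a large pool, and measure the gain either in function value (KGDP-$f$) or in entropy (KGDP-$H$). Their main result, Theorem~5.2, is that both resampling policies are asymptotically optimal.\footnote{All numbering and comments refer to the arXiv version of \cite{HP}. We have not compared it with the journal text.}

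The proof in \cite{HP} compares scores in the limit. It uses equality conditions and uniform continuity to show that alternatives measured infinitely often have scores tending to zero. It then argues, by cases on a second probability space, that another score would infinitely often exceed a positive constant if the parameter were not identified. Finally it sums exponential bounds to keep the truth in the list. We know of no other proof of this theorem. Frazier and Powell \cite{FP} and Bect, Bachoc and Ginsbourger \cite{BBG} give general consistency criteria, and Han and Powell \cite{Han} study discrete priors in online learning. The general criteria concern the posteriors of one fixed prior, whereas resampling keeps changing the support of the belief.

Our argument rests on the fact that a resampling round which finds an improbable candidate never discards a maximum likelihood parameter. Such parameters are drawn infinitely often and the list has fixed length, so infinitely often no improbable candidate is left. Late in the run, this makes all scores exactly zero. The theorem follows in a few lines.

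It also follows that the rule for breaking ties matters. This has precedents in other models. Wang, Wang and Powell \cite{WWP} obtain consistency from random choices among nearly zero knowledge gradients, and we use the same device for exact ties. Toscano-Palmerin and Frazier \cite{TF} observe that a poor tie rule can make an expected improvement method inconsistent. From \cite{HP} we keep the idea of studying the parameters that fit the alternatives measured infinitely often. Our Lemmas~\ref{scores} and~\ref{ratios} are standard facts that also appear there, and we reprove them.

Our contributions are these:
\begin{itemize}
\item We replace the analysis of limiting scores by a pigeonhole argument, which also shows that the resampling loop terminates.
\item We deduce asymptotic optimality of KGDP-$f$ and KGDP-$H$ with random tie-breaking, under each of the two stopping rules that \cite{HP} gives for the loop.
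\item We settle the case of arbitrary tie-breaking, with a proof for one variant and a counterexample for the other three.
\end{itemize}

Section~\ref{sec:model} describes the algorithm. Section~\ref{sec:conv} presents the convergence argument, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:end} concludes. Full proofs are in the Appendix.

\section{Knowledge Gradient with Resampled Candidates}\label{sec:model}

This section recalls the model, the policies and the resampling procedure of \cite{HP}.

\subsection{The Belief Model}

Let $\X$ be a set of $M$ alternatives, and let $\K$ be a \emph{large pool} of $K$ parameters that contains the truth $\theta^*$. As in \cite{HP}, the truth is identifiable: no other $\theta\in\K$ has $f(\cdot\,;\theta)=f(\cdot\,;\theta^*)$ on $\X$. At time $n$ we choose $x^n\in\X$ and observe $\hat y^{n+1}$, which is $f(x^n;\theta^*)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The likelihood is
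\[
\ell_n(\theta)=\exp\Big(-\frac1{2\sigma^2}\sum_{j=1}^n\big[\hat y^j-f(x^{j-1};\theta)\big]^2\Big).
\]

The algorithm keeps a list of $L\ge2$ \emph{candidates} $\theta^n_1,\dots,\theta^n_L$, initially drawn at random from $\K$. Their probabilities are
\begin{equation}\label{eq:p}
p^n_i=\frac{\ell_n(\theta^n_i)}{\sum_{l=1}^L\ell_n(\theta^n_l)}.
\end{equation}
A parameter may occur several times in the list (see Section~3.4 and the proof of Lemma~5.1 in \cite{HP}). We write $p^n(\theta)$ for the total probability of its copies. The reported estimates are
\[
\hat\theta^n\in\argmax_{\theta\in\K}\ell_n(\theta),\qquad
\hat x^n\in\argmax_{x\in\X}\bar f^n(x),\quad\text{where }\ \bar f^n(x)=\sum_{i=1}^Lp^n_if(x;\theta^n_i).
\]

\subsection{Evaluation Metrics}

For the current list, define two convex functions of a probability vector:
\[
V_f(p)=\max_{x\in\X}\sum_{i=1}^Lp_if(x;\theta_i^n),\qquad V_H(p)=\sum_{i=1}^Lp_i\log p_i .
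\]
Let $p'$ be the Bayes update of $p^n=(p^n_1,\dots,p^n_L)$ after one measurement at $x$, with the outcome drawn from the predictive distribution of the list. The \emph{score} of $x$ is
\[
\nu^n(x)=\mathbb E\,V(p')-V(p^n),
\]
where $V=V_f$ for KGDP-$f$ and $V=V_H$ for KGDP-$H$. Each policy measures an alternative of largest score.

\subsection{Resampling Procedure}

Fix $0<\epsilon<1/L$ and an integer $R$ with $\max\{2,L-1\}\le R\le K$. Call a candidate \emph{weak} if its probability is at most $\epsilon$. The \emph{small pool} consists of the $R$ most likely parameters in $\K$. Ties at the cutoff may be broken in any way, or all included.

A \emph{resampling} takes place at least once every $n^{resamp}$ measurements; further triggers do not affect the proof. It is a sequence of \emph{rounds}, each with two steps:
\begin{enumerate}
\item Remove the weak candidates. If there are none, remove some of the least probable candidates, at least one and not all.
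\item Fill the vacancies by sampling from the small pool without replacement, with weights $\ell_n$, and recompute \eqref{eq:p}.
\end{enumerate}
Two stopping rules appear in \cite{HP}. Under the \emph{majority rule} (Section~3.4 there), another round follows if more than $L/2$ candidates are weak. Under the \emph{strict rule} (Algorithm~1 there), another round follows if any candidate is weak.

The bounds on $\epsilon$ and $R$ are implicit in \cite{HP}. If $\epsilon\ge1/L$, some candidate is always weak and Algorithm~1 never leaves its loop. The bound on $R$ ensures that the small pool offers a choice and can fill the vacancies.

A most probable candidate has probability at least $1/L$, so it is never weak. In particular, \emph{Step~1 always retains a most probable candidate.}

\section{Convergence of KGDP with Resampling}\label{sec:conv}

We use Jensen's inequality, the strong law of large numbers, and L\'evy's form of the Borel--Cantelli lemma \cite[Theorem~12.15]{Wil}. The last states that if $(\mathcal G_k)$ is a filtration and $A_k\in\mathcal G_k$, then almost surely
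\begin{equation}\label{eq:levy}
\sum_k\mathbb P(A_k\mid\mathcal G_{k-1})=\infty\quad\Longrightarrow\quad A_k\text{ occurs infinitely often.}
\end{equation}
The lemmas below hold for either stopping rule and any way of breaking ties. We begin with what is needed about the scores.

\begin{lemma}\label{scores}
Under either policy, $\nu^n(x)\ge0$, with equality if all candidates have the same value at $x$. Under KGDP-$H$, equality holds only in that case.
\end{lemma}

Next comes the counting argument. Call a parameter a \emph{leader} if it maximizes the current likelihood over $\K$.

\begin{lemma}\label{count}
Almost surely:
\begin{itemize}
\item[(i)] infinitely many rounds draw a leader;
\item[(ii)] if the set of leaders is eventually constant, then infinitely many rounds begin with no weak candidate;
\item[(iii)] every resampling terminates.
\end{itemize}
\end{lemma}

\begin{proof}[Sketch of proof]
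A round that begins with a weak candidate removes no leader. If all late rounds were of this kind, the leaders would overflow the list.
\end{proof}

By (iii), infinitely many measurements are taken. Let $\X_\infty$ be the random set of alternatives measured infinitely often. Call $\theta\in\K$ a \emph{survivor} if $f(x;\theta)=f(x;\theta^*)$ for all $x\in\X_\infty$.

\begin{lemma}\label{ratios}
Almost surely, $\ell_n(\theta)/\ell_n(\theta^*)$ is eventually constant if $\theta$ is a survivor, and tends to $0$ otherwise.
\end{lemma}

The set of leaders therefore settles down, and Lemma~\ref{count}(ii) applies.

\begin{lemma}\label{zero}
Almost surely there is a time $T$ after which:
\begin{itemize}
\item[(i)] the likelihood ratios of survivors are constant, every leader is a survivor, and the list always contains a leader;
\item[(ii)] infinitely many resamplings end with only survivors in the list;
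\item[(iii)] whenever the list contains only survivors, all scores are zero.
\end{itemize}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] The policy is KGDP-$f$ or KGDP-$H$, with either stopping rule, and ties for the largest score are broken uniformly at random.
\item[(b)] The policy is KGDP-$H$ with the majority rule, ties are broken arbitrarily, and different parameters in $\K$ give different functions on $\X$.
\end{itemize}
Then, almost surely, $p^n(\theta^*)\to1$, and for all large $n$ we have $\hat\theta^n=\theta^*$ and $\hat x^n\in\argmax_xf(x;\theta^*)$.
\end{theorem}

\begin{proof}[Sketch of proof]
It suffices to show that $\theta^*$ is the only survivor. In case (a), all alternatives tie infinitely often, so $\X_\infty=\X$. In case (b), a second survivor would eventually be drawn next to $L-1$ copies of a leader. That would create a positive score, contrary to Lemma~\ref{zero}(iii).
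\end{proof}

Case (a) uses the tie rule only to pass from infinitely many complete ties to $\X_\infty=\X$. The same proof thus covers deterministic rules such as preferring the least measured alternative.

\section{Counterexamples}\label{sec:ex}

The conditions in Theorem~\ref{main} cannot be dropped.

\begin{proposition}\label{sharp}
Suppose ties are broken in favor of the smallest index. For KGDP-$f$ with either stopping rule, and for KGDP-$H$ with the strict rule, there is a problem with pairwise distinct functions in which, with positive probability, both $\hat\theta^n$ and $\hat x^n$ are wrong for all $n\ge1$. The same failure occurs for KGDP-$H$ with the majority rule if wrong parameters may share a function.
\end{proposition}

These failures correspond to three steps in the proof of Lemma~5.1 in \cite{HP}. That proof takes the KGDP-$f$ score to be positive wherever two candidates differ. It takes two survivors, once drawn, to last until the end of the resampling. It also takes two survivors to differ at some alternative, which is the distinctness assumption in our case (b).

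\section{Conclusion}\label{sec:end}

Resampling KGDP keeps adding maximum likelihood parameters to a list of fixed length, and removes one only when no candidate is weak. This forces all scores to vanish infinitely often. Asymptotic optimality then depends on whether the algorithm gathers new information after such a tie. Random tie-breaking ensures this for both policies. For KGDP-$H$ with the majority rule, resampling alone ensures it.

\section*{Appendix (Proofs)}

When we apply \eqref{eq:levy} to rounds, $\mathcal G_{k-1}$ is the history just before the draws of the $k$th round. When we apply it to measurements, $\mathcal G_{k-1}$ is the history just before $x^k$ is chosen.

\subsubsection*{Proof of Lemma~\ref{scores}}

Let $g_i$ be the density of $\mathcal N(f(x;\theta^n_i),\sigma^2)$, and let $g=\sum_ip^n_ig_i$. Then $p'_i=p^n_ig_i(Y)/g(Y)$, where $Y$ has density $g$. Hence $\mathbb Ep'=p^n$, and Jensen's inequality gives $\nu^n(x)\ge0$. If the $g_i$ coincide, then $p'=p^n$ and the score is zero. Conversely, $V_H$ is strictly convex, so a zero KGDP-$H$ score forces $p'=p^n$ almost surely. Since every $p_i^n$ is positive, every $g_i$ then equals $g$. \qed

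\subsubsection*{Proof of Lemma~\ref{count}}

(i) There are infinitely many rounds, whether or not every resampling terminates. The first draw of each round is a leader with conditional probability at least $1/K$. Apply \eqref{eq:levy}.

(ii) A leader in the list is a most probable candidate, so it is not weak. Hence a round that begins with a weak candidate removes no leader. Suppose that from some point on the leaders are fixed and every round begins with a weak candidate. From then on, the number of places in the list held by leaders never decreases, and by (i) it increases infinitely often. But it is at most $L$.

(iii) In an endless resampling the leaders would be fixed, and every round after the first would begin with a weak candidate. This contradicts (ii). \qed

\subsubsection*{Proof of Lemma~\ref{ratios}}

Generate the noise in advance as an array of independent $\mathcal N(0,\sigma^2)$ variables $W_{x,k}$, using $W_{x,k}$ for the $k$th measurement of $x$. Let $N_n(x)$ count the measurements of $x$ among the first $n$, and put $d(x)=f(x;\theta)-f(x;\theta^*)$. Then
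\[
2\sigma^2\log\frac{\ell_n(\theta)}{\ell_n(\theta^*)}=\sum_{x\in\X}\ \sum_{k=1}^{N_n(x)}\big[2d(x)W_{x,k}-d(x)^2\big].
\]
The inner sum is eventually constant if $x\notin\X_\infty$ or $d(x)=0$. Otherwise it tends to $-\infty$, by the strong law applied to each of the $M$ rows of the array. \qed

\subsubsection*{Proof of Lemma~\ref{zero}}

(i) By Lemma~\ref{ratios} and finiteness of $\X$ and $\K$, there is a time after which $x^n\in\X_\infty$, the likelihood ratios of survivors are constant, and every nonsurvivor has $\ell_n(\theta)\le\epsilon\,\ell_n(\theta^*)$. The leaders then form a fixed set of survivors. By Lemma~\ref{count}(i), one of them is drawn at some later time $T$. Step~1 retains a most probable candidate, so the list contains a leader ever after.

(ii) After $T$, any nonsurvivor in the list is weak, by \eqref{eq:p} and the presence of a leader. By Lemma~\ref{count}(ii), infinitely many rounds after $T$ begin with no weak candidate, and hence with only survivors. Such a round is the first of its resampling, because neither stopping rule continues without a weak candidate. It therefore begins with the list that the previous resampling ended with.

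(iii) Survivors agree at $x^n\in\X_\infty$, so $\nu^n(x^n)=0$ by Lemma~\ref{scores}. This is the largest score, and no score is negative. \qed

\subsubsection*{Proof of Theorem~\ref{main}}

We first show that, almost surely, $\theta^*$ is the only survivor.

\emph{Case (a).} By Lemma~\ref{zero}, all scores are zero at infinitely many times. At each of them, each alternative is chosen with conditional probability $1/M$. So $\X_\infty=\X$ by \eqref{eq:levy}, and identifiability leaves no survivor but $\theta^*$.

\emph{Case (b).} Lemmas~\ref{zero}(iii) and~\ref{scores} and the distinctness of the functions show that
\begin{equation}\tag{$*$}
\text{after $T$, a resampling that ends with only survivors ends with $L$ equal candidates.}
\end{equation}
By Lemma~\ref{zero}(ii) there are infinitely many such resamplings. The draws within a round are distinct, so the last round of each one filled a single vacancy. Thus infinitely many rounds retain $L-1$ copies of one parameter $\theta$. After $T$, this $\theta$ is a leader.

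Let $A_k$ be the event that round $k$ retains $L-1$ copies of one parameter $\theta$ and draws a most likely element $\theta'$ of $\K\setminus\{\theta\}$. The small pool contains such an element, since $R\ge2$.

Suppose there are at least two survivors, and let $c>0$ be the smallest of their likelihood ratios after $T$. In each of the infinitely many rounds just found, $\theta'$ is a survivor and $A_k$ has conditional probability at least $c/K$. By \eqref{eq:levy}, some $A_k$ occurs after $T$. In the resulting list only $\theta'$ can be weak. Since $1\le L/2$, the majority rule ends the resampling with the survivors $\theta,\dots,\theta,\theta'$. This contradicts $(*)$.

\emph{Both cases.} By Lemma~\ref{zero}(i), after $T$ the only leader is $\theta^*$, so $\hat\theta^n=\theta^*$ and $\theta^*$ is in the list. Lemma~\ref{ratios} and \eqref{eq:p} give $p^n(\theta^*)\to1$. Hence $\bar f^n\to f(\cdot\,;\theta^*)$ on the finite set $\X$, and eventually every maximizer of $\bar f^n$ maximizes $f(\cdot\,;\theta^*)$. \qed

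\subsubsection*{Proof of Proposition~\ref{sharp}}

Take any $L,\epsilon,R$ as in Section~\ref{sec:model}, and let
\[
\X=\{1,2\},\qquad \K=\{1,-1,-2,\dots,-R\},\qquad f(1;\theta)=0,\qquad f(2;\theta)=\theta,
\]
with $\theta^*=1$ and $n^{resamp}=1$. The best alternative is $2$. Alternative $1$ always has score zero, and measuring it changes no likelihood ratio.

With positive probability the initial list contains both $\theta^*$ and a negative parameter. Then $\nu^0(2)>0$. For KGDP-$H$ this follows from Lemma~\ref{scores}. For KGDP-$f$, the updated mean $m=\sum_ip'_i\theta^0_i$ is positive for very large outcomes and negative for very negative ones, so $\mathbb E\max\{0,m\}>\max\{0,\mathbb Em\}$. Thus $x^0=2$, and
\[
2\sigma^2\log\frac{\ell_1(\theta)}{\ell_1(\theta')}=(\theta-\theta')(2\hat y^1-\theta-\theta').
\]
With positive probability, $\hat y^1$ is so negative that $\ell_1(\theta)<\epsilon\,\ell_1(\theta')$ whenever $\theta>\theta'$. Then $\theta^*$ is weak and lies outside the small pool, so the first resampling leaves only negative candidates.

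For such a list $V_f\equiv0$, so all KGDP-$f$ scores vanish. Under the strict rule the KGDP-$H$ scores vanish too, because any list with two different candidates has a weak one. In each case alternative $1$ is measured and the situation repeats. Hence $\hat\theta^n=-R$ and $\hat x^n=1$ for all $n\ge1$.

For the last assertion, take $f(2;\theta)=\operatorname{sign}\theta$ instead. The truth is still identifiable. A very negative $\hat y^1$ again removes it from the list and from the small pool. All remaining candidates give the same function, so all scores vanish and alternative $1$ is measured forever. \qed

\end{document}
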